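# A Short Proof of Exact and Stable Phase Retrieval with Masks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jaganathan, Eldar and Hassibi showed that a semidefinite program recovers almost every signal from Fourier magnitudes taken with two explicit masks, or with five if there is no oversampling. They also showed that the two-mask recovery is stable. We give a short proof of these results, based on adjusting one coordinate of a test vector so that it becomes orthogonal to the signal. No dual certificate, tangent space, Schur complement or completion theorem is needed. The error bound is explicit, holds in the trace norm for every feasible point, and extends to five masks. We also show that the stability constant must depend on the signal length $n$, and that our factor $\sqrt n$ is optimal for two masks.**

***Index Terms*—phase retrieval, deterministic masks, semidefinite programming, stability**

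## I. Introduction

Optical detectors record the intensity of a diffraction pattern and lose its phase. Reconstructing the signal from such data is the phase retrieval problem (see [2] for a survey). One pattern rarely determines a one-dimensional signal, so several are recorded, each through a different mask.

For random masks, the convex relaxation PhaseLift [3] succeeds with $O(\log^4 n)$ patterns [4], a number since reduced to $O(\log^2 n)$ [5] and $O(\log n)$ [6]. Jaganathan, Eldar and Hassibi [1] proved that a constant number of explicit masks is enough for almost all signals. We know of two approaches to their result:

*(i) Dual certificates*: The proof in [1] checks injectivity on the tangent space to the rank-one matrices, constructs a certificate, computes its spectrum and appeals to duality. For stability, the tangential and normal parts of the error are estimated in turn. The five-mask case also cites a matrix completion result. The later three-mask analysis in [7] uses certificates as well.

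*(ii) Schur complements*: In work on quantum tomography, Baldwin, Deutsch and Kalev [8, Sec. IV-A] showed that a pure state with nonzero first coordinate is determined among all states by its first row. They use a Schur complement and the Haynsworth inertia formula. Their argument applies to the two masks, and it is the simplest earlier route to noiseless uniqueness that we know. It gives no error bound. The general stability results [8, Cor. 2] and [9, Thm. IV.1] do not supply one here: their constants are uniform over signals, which is impossible because two masks fail to identify some signals.

In this note, uniqueness and stability come from the same step. The error $\mathbf H=\mathbf X-\mathbf x\mathbf x^*$ is a nonnegative quadratic form on the hyperplane $\mathbf x^\perp$. Any vector can be moved into that hyperplane by changing its first coordinate, and the measurements say that $\mathbf H$ is almost insensitive to this coordinate. Thus $\mathbf H$ is almost positive semidefinite. Since its trace is small, it is small.

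Without noise, this is an elementary form of the elimination behind [8], and the adjusted coordinate vectors are implicit in the certificate of [1]. The main simplification is that noise requires no further machinery. We eliminate with the true signal, so we never divide by a noisy entry or split the error into components.

Several ingredients are borrowed. The identities (6) below and the reduction of five masks to two blocks and a linking entry are from [1]. Positivity on $\mathbf x^\perp$ is used in [1], [3]. The fact that $\mathbf H$ has at most one negative eigenvalue is standard (see [9, Prop. II.2], [10], [11, Lem. 3.1]). That feasibility alone can give stability was shown for random measurements in [12]. Everything we use is proved below.

Section II sets up the convex programs, and Section III states the recovery theorems. Section IV treats the dependence on $n$, and Section V concludes. The recovery theorems are proved in the Appendix.

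## II. Convex Formulation

Let $\mathbf x=(x[0],\dots,x[n-1])^T\in\mathbb C^n$, and let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard basis. A mask $\mathbf D_l$ is a diagonal matrix with entries $d_l[j]\in\{0,1\}$. For a Hermitian matrix $\mathbf X$ and $0\le i\le n-1$, define

$$\mathcal A_l(\mathbf X)[i]=\sum_{j=0}^{n-1-i}d_l[j]\,d_l[j+i]\,X[j,j+i],$$

$$\mathcal B_l(\mathbf X)[i]=\sum_{j=0}^{n-1}d_l[j]\,d_l[j+i]\,X[j,j+i],$$

where indices in the second sum are taken modulo $n$. Then $\mathcal A_l(\mathbf x\mathbf x^*)$ is the autocorrelation of $\mathbf D_l\mathbf x$, which carries the same information as its $2n$-point DFT magnitudes. Likewise, $\mathcal B_l(\mathbf x\mathbf x^*)$ is the circular autocorrelation and corresponds to the $n$-point DFT. We write $\mathcal A$ and $\mathcal B$ for these maps stacked over the masks in use.

Given data $\mathbf a$ or $\mathbf b$ and a noise level $\epsilon\ge0$, the programs are

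$$\text{find }\ \mathbf X\succeq0\quad\text{subject to}\quad\|\mathcal A(\mathbf X)-\mathbf a\|_\infty\le\epsilon,\tag{1}$$

$$\text{find }\ \mathbf X\succeq0\quad\text{subject to}\quad\|\mathcal B(\mathbf X)-\mathbf b\|_\infty\le\epsilon.\tag{2}$$

As in [1], each datum is assumed to be within $\epsilon$ of its true value, so $\mathbf x\mathbf x^*$ is feasible. The noisy programs of [1] minimize the trace over these feasible sets. Our bounds hold for all feasible points, and hence for those minimizers.

The trace norm $\|\mathbf H\|_{\rm tr}$ of a Hermitian matrix is the sum of the absolute values of its eigenvalues. It dominates the Frobenius norm, the spectral norm and the Euclidean norm of each column.

## III. Masks and Recovery Guarantees

Let $\mathbf D_1$ keep every coordinate, and let $\mathbf D_2$ keep every coordinate except $0$.

**Theorem III.1.** *Let $x[0]\ne0$ and $\epsilon=0$. With the masks $\mathbf D_1,\mathbf D_2$, the only feasible point of (1) is $\mathbf x\mathbf x^*$.*

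The five-mask design is defined for $n$ divisible by $4$. Put $m=n/2$, $P=\{0,\dots,m-1\}$ and $Q=\{m,\dots,n-1\}$. The masks $\mathbf D_3,\dots,\mathbf D_7$ keep, respectively, the coordinates in

$$P,\qquad P\setminus\{0\},\qquad Q\setminus\{m\},\qquad Q,\qquad\{n/4,\dots,3n/4-1\}.$$

**Theorem III.2.** *Let $x[0],x[m-1],x[m]\ne0$ and $\epsilon=0$. With the masks $\mathbf D_3,\dots,\mathbf D_7$, the only feasible point of (2) is $\mathbf x\mathbf x^*$.*

In both cases $\mathbf x$ is therefore determined up to a global phase. We now allow noise.

**Theorem III.3.** *Let $x[0]\ne0$, $\kappa=\|\mathbf x\|_2/|x[0]|$ and $\epsilon\ge0$. With the masks $\mathbf D_1,\mathbf D_2$, every feasible point $\mathbf X$ of (1) satisfies*

$$\|\mathbf X-\mathbf x\mathbf x^*\|_{\rm tr}\le26\,\kappa^2\sqrt n\,\epsilon.\tag{3}$$

*In particular, if $\|\mathbf x\|_1\le\beta$ and $|x[0]|\ge\gamma>0$, the Frobenius and spectral errors are at most $C_0\epsilon$, where $C_0=26(\beta/\gamma)^2\sqrt n$.*

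These are the three recovery theorems of [1], with the same numbering. The constant is written there as $C_0(\beta,\gamma)$, and Section IV shows that this must be understood for fixed $n$. Stability for five masks is announced in [1] but not proved there. It follows from the same argument.

**Theorem III.4.** *Let $x[0],x[m-1],x[m]\ne0$, $\kappa=\|\mathbf x\|_2/\min\{|x[0]|,|x[m-1]|,|x[m]|\}$ and $\epsilon\ge0$. With the masks $\mathbf D_3,\dots,\mathbf D_7$, every feasible point $\mathbf X$ of (2) satisfies*

$$\|\mathbf X-\mathbf x\mathbf x^*\|_{\rm tr}\le C\kappa^6\sqrt n\,\epsilon,\tag{4}$$

*where $C$ is an absolute constant.*

## IV. Dependence on the Signal Length

The factor $\sqrt n$ in (3) is not a loss relative to [1]. The proof there bounds each of the $n$ entries of a vector by a multiple of $\epsilon$ and then passes to a norm, which introduces the same factor. No method of recovery can avoid it.

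**Theorem IV.1.** *Let $n\ge2$ and $0<\epsilon\le2/n$. For the masks $\mathbf D_1,\mathbf D_2$, there are two signals $\mathbf x_\pm$ with $x_\pm[0]=1$ and $\|\mathbf x_\pm\|_1\le2$ that fit the same data to within $\epsilon$, and such that every matrix is at spectral distance at least $\frac12\sqrt{n-1}\,\epsilon$ from one of $\mathbf x_\pm\mathbf x_\pm^*$.*

*Proof:* Take $\delta=\epsilon/2\le1/n$, $\mathbf u=(0,1,\dots,1)^T$, $\mathbf x_\pm=\mathbf e_0\pm\delta\mathbf u$ and $\mathbf a=\mathcal A(\mathbf e_0\mathbf e_0^*)$. Each entry of $\mathcal A(\mathbf x_\pm\mathbf x_\pm^*)-\mathbf a$ has modulus at most $\delta+n\delta^2\le\epsilon$. On the other hand,

$$\mathbf x_+\mathbf x_+^*-\mathbf x_-\mathbf x_-^*=\epsilon(\mathbf e_0\mathbf u^*+\mathbf u\mathbf e_0^*)$$

has spectral norm $\epsilon\sqrt{n-1}$. The triangle inequality gives the claim. ■

The factor comes from measuring the noise entrywise. If the noise assumption and the constraint in (1) instead use the Euclidean norm for each mask, the proof of Theorem III.3 gives $\|\mathbf H\mathbf e_0\|_2\le4\epsilon$. The bound is then $26\kappa^2\epsilon$, independent of $n$.

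## V. Conclusion

The recovery guarantees of [1] reduce to one elementary fact: the difference between a positive semidefinite matrix and $\mathbf x\mathbf x^*$ is controlled by its trace and any one column at which $\mathbf x$ is nonzero. One application handles two masks, and four applications handle five, with or without noise. We have not tried to optimize the powers of $\kappa$.

## VI. Appendix

Throughout, $\mathbf X$ is feasible and $\mathbf H=\mathbf X-\mathbf x\mathbf x^*$. Since $\mathbf x\mathbf x^*$ is also feasible, every measurement of $\mathbf H$ has modulus at most $2\epsilon$. Since $\mathbf X\succeq0$,

$$\mathbf w^*\mathbf H\mathbf w=\mathbf w^*\mathbf X\mathbf w\ge0\qquad\text{for all }\mathbf w\perp\mathbf x.\tag{5}$$

For the masks $\mathbf D_1,\mathbf D_2$, the definitions give

$$\operatorname{tr}\mathbf H=\mathcal A_1(\mathbf H)[0],\qquad H[0,i]=\mathcal A_1(\mathbf H)[i]-\mathcal A_2(\mathbf H)[i].\tag{6}$$

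The principal submatrix of $\mathbf H$ on an index set $S$ is $\mathbf H_S=\mathbf X_S-\mathbf x_S\mathbf x_S^*$, and $\mathbf X_S\succeq0$.

### A. Proof of Theorem III.1

By (6), row $0$ and column $0$ of $\mathbf H$ vanish, so $\mathbf v^*\mathbf H\mathbf v$ does not depend on $v[0]$. As $x[0]\ne0$, we can change $v[0]$ to make any $\mathbf v$ orthogonal to $\mathbf x$, and then (5) gives $\mathbf v^*\mathbf H\mathbf v\ge0$. Thus $\mathbf H\succeq0$, and $\operatorname{tr}\mathbf H=0$ forces $\mathbf H=0$. ■

### B. Proof of Theorem III.2

The preceding argument works for any principal submatrix and any coordinate:

$$\text{if }k\in S,\ x[k]\ne0,\text{ and the trace and column }k\text{ of }\mathbf H_S\text{ vanish, then }\mathbf H_S=0.\tag{7}$$

1. For a mask supported in $P$ or in $Q$, no term of $\mathcal B_l$ wraps around at lags $i<m$. Hence $(\mathbf D_3,\mathbf D_4)$ and $(\mathbf D_6,\mathbf D_5)$ provide the two-mask measurements of the two halves. Theorem III.1 gives $\mathbf H_P=0$ and $\mathbf H_Q=0$.

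2. We have $0=\mathcal B_7(\mathbf H)[1]=\sum_{j=n/4}^{3n/4-2}H[j,j+1]$. Every term except $H[m-1,m]$ lies in $\mathbf H_P$ or $\mathbf H_Q$, so $H[m-1,m]=0$.

3. For $S=P\cup\{m\}$, the trace and column $m-1$ of $\mathbf H_S$ now vanish. By (7), $\mathbf H_S=0$.

4. Column $m$ of $\mathbf H$ is covered by $\mathbf H_S$ and $\mathbf H_Q$, so it vanishes, as does $\operatorname{tr}\mathbf H$. By (7), $\mathbf H=0$. ■

### C. Proof of Theorem III.3

We make the same change of one coordinate and keep track of its cost.

**Lemma VI.1.** *Let $\mathbf X\succeq0$, $\mathbf H=\mathbf X-\mathbf x\mathbf x^*$, $x[k]\ne0$ and $\kappa\ge\|\mathbf x\|_2/|x[k]|$. Then*

$$\|\mathbf H\|_{\rm tr}\le\operatorname{tr}\mathbf H+6\kappa^2\|\mathbf H\mathbf e_k\|_2.$$

*Proof:* For a unit vector $\mathbf v$, put $t=\mathbf x^*\mathbf v/\overline{x[k]}$. Then $\mathbf v-t\mathbf e_k\perp\mathbf x$ and $|t|\le\kappa$. By (5), and since $\kappa\ge1$,

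$$0\le\mathbf v^*\mathbf H\mathbf v-2\operatorname{Re}(t\,\mathbf v^*\mathbf H\mathbf e_k)+|t|^2H[k,k]\le\mathbf v^*\mathbf H\mathbf v+3\kappa^2\|\mathbf H\mathbf e_k\|_2.$$

So every eigenvalue of $\mathbf H$ is at least $-3\kappa^2\|\mathbf H\mathbf e_k\|_2$. At most one is negative, counted with multiplicity, because every two-dimensional subspace contains a nonzero $\mathbf w\perp\mathbf x$, to which (5) applies. Finally, $\|\mathbf H\|_{\rm tr}-\operatorname{tr}\mathbf H$ is twice the modulus of the negative eigenvalue, or zero if there is none. ■

By (6), $\operatorname{tr}\mathbf H\le2\epsilon$ and $\|\mathbf H\mathbf e_0\|_2\le4\sqrt n\,\epsilon$. The lemma with $k=0$ gives

$$\|\mathbf H\|_{\rm tr}\le2\epsilon+24\kappa^2\sqrt n\,\epsilon\le26\kappa^2\sqrt n\,\epsilon.$$

The last assertion of the theorem follows from $\|\mathbf x\|_2\le\|\mathbf x\|_1$. ■

### D. Proof of Theorem III.4

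Put $\eta=26\kappa^2\sqrt n\,\epsilon$, and repeat the four steps of Appendix B with Lemma VI.1 in place of (7).

1. Theorem III.3 gives $\|\mathbf H_P\|_{\rm tr}\le\eta$ and $\|\mathbf H_Q\|_{\rm tr}\le\eta$.

2. The terms of $\mathcal B_7(\mathbf H)[1]$ that lie in $\mathbf H_P$ add up to $\operatorname{tr}(\mathbf J\mathbf H_P)$, where $\mathbf J$ is a partial shift and has spectral norm at most $1$. Their sum therefore has modulus at most $\eta$, and the same holds for $Q$. Hence $|H[m-1,m]|\le2\epsilon+2\eta\le3\eta$.

3. For $S=P\cup\{m\}$, the trace of $\mathbf H_S$ is at most $2\eta$, and its column $m-1$ has norm at most $4\eta$. The lemma gives $\|\mathbf H_S\|_{\rm tr}\le26\kappa^2\eta$.

4. The trace of $\mathbf H$ is at most $2\eta$, and its column $m$ has norm at most $26\kappa^2\eta+\eta\le27\kappa^2\eta$. The lemma gives $\|\mathbf H\|_{\rm tr}\le164\kappa^4\eta$, which is (4) with $C=4264$. ■
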